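# Euclidean algorithms solve nonconvex Riemannian problems: a global lift and its complexity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction, quasi-Newton updates and acceleration have been carried over to Riemannian manifolds one algorithm at a time, each with its own analysis. We show that a single reduction does this for smooth nonconvex problems. On any manifold with a uniformly smooth retraction and isometric vector transport, we lift the problem to an unconstrained Euclidean one. One Euclidean query costs one Riemannian query, and approximate first- and second-order stationary points map back to points of the same kind. An arbitrary Euclidean algorithm with $T$ queries can then be run unchanged, at a loss polylogarithmic in $T$. The loss does not depend on the dimension of the manifold, and neither compactness nor an embedding is needed. On the manifold of positive-definite matrices, every lift of this form must lose a logarithmic factor. As consequences, we improve several Riemannian complexity bounds.

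## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold of dimension $d$. We consider

$$\min_{w\in\mathcal M} f(w),\qquad f=\frac1N\sum_{i=1}^N f_i\quad\text{or}\quad f=\mathbb E_z[f_z]. \tag{1}$$

Examples include principal component analysis and matrix completion on the Grassmann manifold, and estimation on the manifold of symmetric positive-definite (SPD) matrices [1]. For nonconvex $f$, one seeks an *$\epsilon$-stationary point*, where $\|\operatorname{grad}f\|\le\epsilon$. An *$(\epsilon,\gamma)$-stationary point* also has $\operatorname{Hess}f\succeq-\gamma\,\mathrm{id}$.

Most methods for (1) imitate a Euclidean method. A retraction replaces addition, and a vector transport moves stored vectors between tangent spaces. This has been done for stochastic gradient descent [3], variance reduction [4, 5], quasi-Newton methods [6], acceleration [7] and higher-order methods [8, 9]. Kasai, Sato and Mishra [2] combined variance reduction with L-BFGS. Their method works in the tangent space of a snapshot, so that curvature pairs are transported only once per epoch.

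This suggests a general question. Can an entire run take place in one vector space, so that the Euclidean algorithm *and its theorem* apply as they are? For geodesically convex problems the answer is negative, because curvature obstructs acceleration [10, 11]. For nonconvex problems, the existing reductions are local. Trivializations [12] and almost-global coordinates [13] degenerate and need restarts. Constraint dissolving [14] preserves stationary points in a neighborhood of an embedded manifold, so one must show that the iterates stay there. Stationary points of lifted problems are studied in general in [15]. The closest global construction we know is the Riemannian submersion from a Hilbert space onto a compact Lie group [16], which relies on the group structure.

We answer the question affirmatively. Our contributions are as follows.

(i) We construct a map $\Phi$ from a Euclidean space to $\mathcal M$ and a penalty $h$, both independent of $f$. If $\|\operatorname{grad}f\|\le G$, then $F=f\circ\Phi+Gh$ has no spurious stationary points in a ball of radius $r$. All constants deteriorate only by powers of $\log r$ (Theorem 3.1).

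(ii) A randomized version needs no assumption on where the Euclidean algorithm goes (Theorem 3.2). The Riemannian oracle complexity is therefore at most the Euclidean one, up to logarithms, in the deterministic, finite-sum and stochastic models alike.

(iii) A logarithmic loss is unavoidable for such lifts on the SPD manifold (Theorem 3.3).

(iv) We deduce three complexity bounds that improve the Riemannian bounds known to us (Section 4).

These results concern oracle complexity. Evaluating $\Phi$ uses no query to $f$, but we do not claim that it is cheap.

The construction borrows several known ideas. It uses Cartan's rolling map, a multiple-shooting penalty, and random Fourier features [17]. The multiscale weights are modeled on Bourgain's embedding of trees [18]. The hiding argument behind Theorem 3.2 is the zero-chain technique from lower-bound proofs [19].

Section 2 defines the lift, Section 3 states the theorems, and Section 4 derives the complexity bounds. The proofs are in the appendices.

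## 2 Euclidean lift of a Riemannian problem

> **Algorithm 1** Running a Euclidean algorithm on $\mathcal M$.
>
> **Require:** Euclidean algorithm $\mathcal A$, query budget $T$, initial point $w_0$, gradient bound $G$.
>
> 1. Draw the lift $(\Phi,h)$ of Theorem 3.2 and start $\mathcal A$ at $x=0$.
> 2. When $\mathcal A$ queries component $i$ at $x$, query $f_i$ at $\Phi(x)$.
> 3. Return the requested derivatives of $F_i=f_i\circ\Phi+Gh$. For example, $\nabla F_i(x)=\mathrm D\Phi(x)^*\operatorname{grad}f_i(\Phi(x))+G\nabla h(x)$.
> 4. When $\mathcal A$ outputs $x$, output $\Phi(x)$.

### 2.1 Retraction, transport and rolling

Let $R$ be a retraction and $\mathcal T$ an associated isometric vector transport. Put $E=\mathbb R^d$. A *frame* at $w$ is an isometry $o:E\to T_w\mathcal M$. Let $\mathcal O$ be the bundle of frames and $\operatorname{pr}:\mathcal O\to\mathcal M$ its projection. The *step map*

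$$\sigma(o,v)=\mathcal T_{ov}\circ o$$

returns a frame at $R_w(ov)$, and $\sigma(o,0)=o$.

Composing many small steps reaches distant points, but it does not give a usable parametrization. The endpoint can be exponentially sensitive to the early steps. Moreover, steps of maximal length can create spurious stationary points.

We address both problems with a *clock*. Advancing the clock adds new steps. Old steps are stored in codes that make them exponentially expensive to change. If the codes are damaged, $\Phi$ retreats along the path. The penalty for damage grows with age, so turning the clock back is then a descent direction.

### 2.2 Proposed lift

Fix an integer $r\ge10$, and put $n=4r$ and $\Lambda=\log r$. The parameters $\lambda,\epsilon_0,\delta_0,\delta_1,\eta,M_1,M_2$ are chosen in Appendix B.

**Profiles.** Fix a smooth $\nu$ with $\nu=0$ on $(-\infty,0]$, $\nu'>0$ on $(0,1)$, and $\nu(y)+\nu(1-y)=1$. Put

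$$\omega(y)=\int_0^y\nu,\qquad \chi(y)=\omega(y)-\omega(y-1).$$

Then $\omega(y)=y-\frac12$ for $y\ge1$. The function $\chi$ rises from $0$ to $1$ on $[0,2]$, with $\chi(1)=\frac12$ and $\sum_{k\in\mathbb Z}\chi'(y-k)=1$.

**Histories and codes.** Let $Q=E/8n\mathbb Z^d$. A *history* of length $s$ is a point of $Q_s=Q^s$. We give $Q_s$ the flat metric

$$|y|_s^2=\sum_{k=1}^s\lambda^{2(s-k)}|y_k|^2 .$$

Differences on a torus mean shortest representatives, and $|\cdot|_s$ ignores entries beyond the $s$-th. For $c\in Q_s$, let $c^+\in Q$ be its last entry and $c^-\in Q_{s-1}$ the rest. The map $c\mapsto c^-$ contracts by the factor $\lambda$.

Lemma B.1 provides an embedding $\kappa_s$ of $Q_s$ into the unit sphere of a Euclidean space $X_s$. The *tube* is the open $\delta_0$-neighborhood of $\kappa_s(Q_s)$. On the tube, $\beta_s(z)$ denotes the history whose code is nearest to $z$.

**Variables.** The Euclidean variable is $x=(x_0,u_1,\dots,u_n,\psi_1,\dots,\psi_n)$. It consists of $x_0\in\mathbb R$, *controls* $u_s\in E$, always read in $Q$, and *blocks* $\psi_s\in X_s$. The *clock* and the *age* of index $s$ are

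$$t=x_0-r\,\omega(x_0/r-2),\qquad \alpha_s=t-s .$$

Thus $t=x_0$ for $x_0\le2r$, and $t\le 3r$ always. Let $q_s$ be the largest power of two dividing $s$, and set

$$a_s=\frac{1+\omega(\alpha_s-2)}{\sqrt{1+\omega(\alpha_s-2)/q_s}},\qquad z_s=\frac{\psi_s}{a_s}.$$

When $z_s$ is in its tube, write $c_s=\beta_s(z_s)$ and $e_s=z_s-\kappa_s(c_s)$. For $s\le0$, the history $c_s$ is empty, $e_s=0$, and the block counts as being in its tube.

**Penalty.** The *defect* $\rho_s$ is defined by

$$\rho_s^2=|e_{s-1}|^2+|e_s|^2+|c_{s-1}-c_s^-|_{s-1}^2+a_s^{-2}|u_s-c_s^+|^2,$$

with $\rho_s=\infty$ if $z_{s-1}$ or $z_s$ is outside its tube. Let $I_s=\theta(\rho_s^2)$. Here $\theta$ is smooth and nondecreasing, $\theta(y)=y$ for $y\le\delta_1^2$, and $\theta$ is constant for $y\ge4\delta_1^2$.

A new block is created by pulling it toward the prediction

$$P_s=\big(1-\nu(4|e_{s-1}|^2/\delta_0^2-1)\big)\,\kappa_s(c_{s-1},u_s),$$

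which is set to zero when $z_{s-1}$ is outside its tube. With $\langle g\rangle=\sqrt{1+|g|^2}$, put

$$g_s=\psi_s-\nu(\alpha_s+1)P_s,\qquad b_s=3\nu(\alpha_s-1)a_s,\qquad H_s=\omega(\langle g_s\rangle-b_s)-\omega(1-b_s).$$

Finally, let $\vartheta(\alpha)=1-\nu((\alpha+5)/4)$ and

$$h_1=\sum_{s=1}^n\big(\omega(\alpha_s)I_s+\eta H_s\big),\qquad h_2=\omega(-1-t)+\sum_{k=1}^n\vartheta(\alpha_k)\,\nu(|u_k|-1),$$

$$h=M_1h_1+M_2h_2+\omega(x_0-r). \tag{2}$$

**Reading the blocks.** For $s\ge s'$, define

$$\operatorname{bad}(s,s')=\nu\big(\delta_1^{-2}(|e_s|^2+|e_{s'}|^2+|c_s-c_{s'}|_{s'}^2)-1\big),$$

with value $1$ if either block is outside its tube.

At *level* $j\ge0$ we read blocks of age about $2^j$. Fix a smooth bump $\tilde\pi$ with values in $[0,1]$, equal to $1$ on $[1,3]$ and supported in $(\frac12,4)$. For $s\in2^j\mathbb Z$, put

$$\pi_{j,s}=\chi'\Big(\frac{\alpha_s-1}{2^j}-1\Big),\qquad \tilde\pi_{j,s}=\tilde\pi\Big(\frac{\alpha_s-1}{2^j}\Big).$$

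The damage at levels $j$ and higher is

$$B_j=\sum_{i\ge j}\ \sum_{i',i''\in\{i,i+1\}}\ \sum_{s\ge s'}\tilde\pi_{i',s}\,\tilde\pi_{i'',s'}\operatorname{bad}(s,s').$$

It vanishes when $2^{j-1}\ge n$.

Let $\operatorname{cut}:Q\to E$ be smooth with bounded derivatives, with $\operatorname{cut}(u)=u$ for $|u|\le2$ and $|\operatorname{cut}|\le3$. We apply it to histories entrywise and pad with zeros. With $\Gamma_j=1-\nu(4B_j-2)$ and $\Gamma_{-1}=0$, define

$$\tau=t-3\sum_{j\ge0}2^j\nu(4B_j-1),\qquad y=\sum_{j,s}(\Gamma_j-\Gamma_{j-1})\,\pi_{j,s}\operatorname{cut}(c_s). \tag{3}$$

The weights in $y$ are nonnegative and sum to one. They vanish unless $z_s$ is in its tube.

**The map $\Phi$.** Fix a frame $o_0$ at $w_0$. For $k=1,\dots,n$, let $o_k=\sigma(o_{k-1},v_k)$, where

$$v_k=\epsilon_0\Big[\chi(\tau-k+4)\operatorname{cut}(u_k)+\chi(\tau-k-5)\big(y_k-\operatorname{cut}(u_k)\big)\Big]. \tag{4}$$

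Set $\Phi(x)=\operatorname{pr}(o_n)$.

When there is no damage, $\tau=t$ and index $k$ passes through the following stages.

| Age $\alpha_k$ | Stage |
|---|---|
| $-4$ to $-2$ | step $v_k$ is switched on, with direction $u_k$ |
| $-1$ to $0$ | block $\psi_k$ is created |
| from $0$ | its defect is penalized with a growing weight |
| from $2$ | its amplitude $a_k$ grows |
| $5$ to $7$ | $v_k$ changes over from $u_k$ to the stored value $y_k$ |

## 3 Convergence analysis

The Levi-Civita connection identifies every tangent space of $\mathcal O$ with $E\oplus\mathfrak{so}(E)$. We use the operator norm on $\mathfrak{so}(E)$. The differential of a map into or out of $\mathcal O$ then takes values in a fixed space, and it can be differentiated again along the constant vector fields. We write $\mathrm D^l$ for these iterated derivatives. All tensor norms are operator norms, and the usual chain-rule estimates hold.

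**Assumption 1.** Fix an integer $p\ge2$.

(1.1) $R$ and $\mathcal T$ are smooth, $\mathcal T$ is isometric, and $\|\mathrm D^l\sigma(o,v)\|\le c_0$ for $1\le l\le p$, $o\in\mathcal O$ and $|v|\le1$.

(1.2) $f$ is of class $C^p$ and bounded below, and $\|\operatorname{grad}f\|\le G$.

Condition (1.1) holds for every smooth retraction and isometric transport on a compact manifold. On a complete manifold, it holds for the exponential map and parallel translation if the curvature tensor and its first $p-1$ covariant derivatives are bounded. On the SPD and Grassmann manifolds, $c_0$ then depends only on $p$ (Appendix A). We need no locking condition, inverse retraction or bound on the injectivity radius. A gradient bound is also assumed in [2].

Throughout, $C$ denotes constants that depend only on $p$ and $c_0$.

**Theorem 3.1 (Global lift).** *Suppose that (1.1) holds. For every $w_0\in\mathcal M$ and every integer $r\ge10$, there are smooth maps $\Phi:\mathbb R^{\bar d}\to\mathcal M$ and $h:\mathbb R^{\bar d}\to[0,\infty)$ with $\bar d\le(dr)^C$, $\Phi(0)=w_0$ and $h(0)=0$, which have the following properties.*

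*(a) For every $C^p$ function $\phi$ on $\mathcal M$ and every $x$,*

$$\|\mathrm D^l(\phi\circ\Phi)(x)\|\le C\Lambda^l\max_{1\le j\le l}\|\nabla^j\phi(\Phi(x))\|\quad(1\le l\le p),\qquad \|\mathrm D^lh(x)\|\le C\Lambda^4\quad(2\le l\le p).$$

*(b) If $|x|\le r$, then every $\xi\in T_{\Phi(x)}\mathcal M$ with $\|\xi\|\le1$ satisfies*

$$\|\mathrm D\Phi(x)^*\xi+\nabla h(x)\|\ge\frac{\|\xi\|}{C\Lambda}.$$

*Hence, under (1.2), the function $F=f\circ\Phi+Gh$ satisfies $\|\operatorname{grad}f(\Phi(x))\|\le C\Lambda\|\nabla F(x)\|$.*

*(c) Under (1.2), if $|x|\le r$, $\|\nabla F(x)\|\le\epsilon\le G/(C\Lambda)$ and $\nabla^2F(x)\succeq-\gamma\,\mathrm{id}$, then*

$$\operatorname{Hess}f(\Phi(x))\succeq-C\big(\gamma+\sqrt{\Lambda G\epsilon}\big)\,\mathrm{id}.$$

The initial gap does not increase, since $F(0)-\inf F\le f(w_0)-\inf f$. The penalty is common to all components, so $F_i-F=(f_i-f)\circ\Phi$. The estimate in (a) is pointwise. It therefore transfers variance bounds and mean-squared smoothness as well as worst-case smoothness.

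The next theorem removes the restriction $|x|\le r$.

**Theorem 3.2 (Transfer of arbitrary algorithms).** *Let $T\ge8$ and $r=T+2$. There is a random lift, independent of $f$, all of whose realizations satisfy Theorem 3.1 and which has the following property. Let any adaptive, possibly randomized algorithm query the lifted problem at no more than $T$ points and output $x$. With probability at least $1-1/T$, conclusions (b) and (c) hold at $x$, whatever the value of $|x|$.*

The lift is drawn before the run. The Euclidean algorithm thus faces a fixed function, and its guarantee applies as stated.

In Theorem 3.1, the ratio of $\|\mathrm D\Phi\|$ to the lower bound in (b) is $O(\log^2r)$. It cannot be made bounded.

**Theorem 3.3 (A logarithmic loss is necessary).** *Let $\mathcal M$ be the manifold of SPD matrices of size at least two, with the affine-invariant metric. Let $\Phi$ and $h\ge0$ be $C^1$ on a Euclidean space of any dimension, with $h(0)=0$. Suppose that, for $|x|\le r$ and $\|\xi\|\le1$,*

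$$\|\mathrm D\Phi(x)\|\le A,\qquad \|\mathrm D\Phi(x)^*\xi+\nabla h(x)\|\ge a\|\xi\|.$$

*If $ar$ exceeds an absolute constant, then $A/a\ge c\sqrt{\log(ar)}$ for an absolute constant $c>0$.*

## 4 Complexity comparisons

Consider a Euclidean guarantee for a problem class defined by

- a bound on the initial gap,
- bounds on the derivatives of orders $2,\dots,p$ of the objective or its components, and
- bounds on the derivatives of orders $1,\dots,p$ of the noise.

The bounds may be uniform or in moments. Suppose that the query count is polynomial in these bounds and in the inverse tolerances, and at most polylogarithmic in the dimension.

If the covariant derivatives of the Riemannian data obey such bounds from order one upward, Theorem 3.1(a) places the lifted problem in this class. Its parameters grow by powers of $\log T$. We run the algorithm with tolerances smaller by a factor $O(\log T)$, and choose $T$ to be at least the resulting query count. This $T$ exceeds the Euclidean bound only by logarithmic factors, and Theorem 3.2 applies to the output.

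Oracles that return only unbiased derivative estimates are handled by the same chain rule. A Hessian-vector product of $F$ needs one gradient and one Hessian-vector product of $f$.

Below, the gap and the derivative bounds are treated as constants, and $\tilde O$ hides logarithms of $1/\epsilon$, $N$ and $d$. We use three Euclidean results.

- With Lipschitz gradient and third derivative, $\tilde O(\epsilon^{-5/3})$ function and gradient evaluations find an $\epsilon$-stationary point [20].
- If the components have Lipschitz gradients and Hessians, $\tilde O(N\epsilon^{-3/2}+N^{3/4}\epsilon^{-7/4})$ component gradients and Hessian-vector products find an $(\epsilon,\sqrt\epsilon)$-stationary point [21].
- With Lipschitz gradient and Hessian and bounded noise, $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ stochastic gradients and Hessian-vector products find an $(\epsilon,\gamma)$-stationary point with constant probability [22].

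**Corollary 4.1.** *Under Assumption 1, Algorithm 1 attains the following bounds with constant probability.*

| Setting | Target | Queries | Closest earlier Riemannian bound |
|---|---|---|---|
| $p=4$; $\nabla^lf$ bounded for $1\le l\le4$ | $\epsilon$ | $\tilde O(\epsilon^{-5/3})$ | $\tilde O(\epsilon^{-7/4})$ [7] |
| $p=3$; $\nabla^lf_i$ bounded for $1\le l\le3$ | $(\epsilon,\sqrt\epsilon)$ | $\tilde O(N\epsilon^{-3/2}+N^{3/4}\epsilon^{-7/4})$ | $\tilde O(N\epsilon^{-3/2}+N^{1/2}\epsilon^{-2})$ [23] |
| $p=3$; $\nabla^lf$ bounded for $1\le l\le3$; bounded gradient and Hessian noise | $(\epsilon,\sqrt\epsilon)$ | $\tilde O(\epsilon^{-3})$ | $\tilde O(\epsilon^{-7/2})$ [23] |

The last column lists the closest results known to us. Their assumptions differ from ours: [7] needs one derivative fewer, and [23] uses gradients only.

The reduction also applies to Euclidean stochastic L-BFGS methods with variance reduction, such as [24]. These then store all curvature pairs in one vector space and never transport them.

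## 5 Conclusions

For smooth nonconvex problems with bounded gradient, a manifold satisfying (1.1) adds at most polylogarithmic factors to the Euclidean oracle complexity. One lift gives this for all algorithms at once.

The result has three limits. The lift does not preserve convexity. The penalty is not Lipschitz, so guarantees that need a bounded gradient of $F$ are not covered. Evaluating $\beta_s$ is a nearest-point problem for which we give no efficient algorithm. An efficiently computable lift, and the exact power of the logarithm, remain open.

## A Frames and manifolds

A tensor field on $\mathcal M$, written in frames, is a function on $\mathcal O$. Its horizontal derivative is the covariant derivative. Its derivative along $\Omega\in\mathfrak{so}(E)$ is the action of $\Omega$ on each slot, which multiplies the norm by at most $\|\Omega\|$ times the number of slots. By induction,

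$$\|\mathrm D^l(\phi\circ\operatorname{pr})\|\le C\max_{1\le j\le l}\|\nabla^j\phi\|. \tag{A.1}$$

Now take the exponential map and parallel translation. Along $s\mapsto\sigma(o,sv)$, the components $(b,\Omega)$ of a variation solve the Jacobi system

$$b'=\dot v+\Omega v,\qquad \Omega'=\operatorname{Rm}(v,b),$$

where $\dot v$ is the variation of $v$. Differentiating this system $l-1$ times and applying Gronwall's inequality bounds $\mathrm D^l\sigma$ in terms of $\operatorname{Rm},\dots,\nabla^{l-1}\operatorname{Rm}$. The dimension does not enter. The SPD and Grassmann manifolds have $\nabla\operatorname{Rm}=0$ and sectional curvature bounded by an absolute constant.

## B Proof of the global lift (Theorem 3.1)

Constants are chosen in the order

$$\lambda,\ \epsilon_0,\ \delta_0,\ \delta_1,\ \eta,\ K,\ A,\ \delta,\ M_2,\ M_1 .$$

Each depends only on $p$, $c_0$ and the earlier ones, except that $M_1=C\Lambda^2$. When a constant is declared small or large, the $C$'s it is compared with depend only on earlier constants. We always take $\delta_1\le\delta_0/4$ and $\delta_0<1/2$, so that $I_s$, $P_s$ and $\operatorname{bad}$ are smooth. A dot denotes the derivative along the direction under discussion.

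### B.1 Preliminary lemmas

**Lemma B.1 (Codes).** *For $s\le n$ there is a map $\kappa_s$ from $Q_s$ into the unit sphere of a Euclidean space of dimension at most $(dr)^C$ such that*

$$\|\mathrm D^l\kappa_s\|\le C\quad(l\le p+1),\qquad |\kappa_s(c)-\kappa_s(c')|\ge\min(1,|c-c'|_s)/C .$$

*For small $\delta_0$, the map $\beta_s$ is well defined on the tube, and its derivatives up to order $p$ are bounded by $C$.*

*Moreover, let $z$ be in the tube and $e=z-\kappa_s(\beta_s(z))$. For any $\dot c$ and any $\mu\ge0$, there is $\dot z$ with*

$$\mathrm D\beta_s\,\dot z=\dot c,\qquad (|e|^2)^{\cdot}=-2\mu|e|^2,\qquad |\dot z|\le C(|\dot c|_s+\mu|e|).$$

*All of this remains true if the Euclidean space is enlarged.*

*Proof.* After rescaling, $Q_s=\prod_{i=1}^{ds}\mathbb R/\ell_i\mathbb Z$ with integers $\ell_i\ge8n$ and $\log\ell_i\le Cr$. Let $\zeta$ have independent coordinates, with $\zeta_i$ uniform on $\frac{2\pi}{\ell_i}\{-\ell_i,\dots,\ell_i\}$.

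For $|y|\le\ell_i/2$, the mean of $\cos(\zeta_iy)$ is a normalized Dirichlet kernel. Its absolute value is at most $\exp(-\min(1,y^2)/C)$. Hence

$$\mathbb E\,|e^{\mathrm i\langle\zeta,c\rangle}-1|^2\ge\min(1,|c|^2)/C .$$

For unit vectors $v$, we have $\mathbb E\langle\zeta,v\rangle^2\ge1$. Since the coordinates are bounded, independent and centered, also $\mathbb E\langle\zeta,v\rangle^{2l}\le C$.

Take $d'$ independent copies $\zeta^j$ and put $\kappa_s(c)=d'^{-1/2}(e^{\mathrm i\langle\zeta^j,c\rangle})_j$. The random functions of $c$ and $v$ above have values and Lipschitz constants at most $(dr)^C$. Apply Hoeffding's inequality on nets of size $\exp((dr)^C)$. For some $d'\le(dr)^C$, it gives a sample whose empirical means are uniformly within any prescribed constant of the true means.

The squared norm of $\mathrm D^l\kappa_s[v,\dots,v]$ is the empirical $2l$-th moment, which gives the upper bounds. For the lower bound we may take $c'=0$. When $|c|$ is below a small constant, use $|e^{\mathrm iy}-1|^2\ge y^2-y^4/12$. Otherwise, use the displayed estimate.

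For $z$ in the tube, all histories with code within $\delta_0$ of $z$ lie in a ball of radius $C\delta_0$. On that ball, $|z-\kappa_s(\cdot)|^2$ is strongly convex. So the minimizer is unique, and it solves $\mathrm D\kappa_s^*(z-\kappa_s)=0$. The implicit function theorem gives the bounds on $\beta_s$, and

$$\mathrm D\beta_s=(\mathrm D\kappa_s^*\mathrm D\kappa_s-\langle e,\mathrm D^2\kappa_s\rangle)^{-1}\mathrm D\kappa_s^* .$$

Thus $\mathrm D\beta_s\,e=0$, and $\mathrm D\beta_s\mathrm D\kappa_s$ has a bounded inverse. Take $\dot z=\mathrm D\kappa_s(\mathrm D\beta_s\mathrm D\kappa_s)^{-1}\dot c-\mu e$, and note that $(|e|^2)^{\cdot}=2\langle e,\dot z\rangle$. ∎

**Lemma B.2 (Rolling).** *Let $\epsilon_0\le1/4$. For $y\in E^k$ with all $|y_i|<4$, define $O_0=o_0$ and $O_k(y)=\sigma(O_{k-1}(y^-),\epsilon_0y_k)$. For a sufficiently large integer $\lambda\ge4$, the derivatives of $O_k$ of orders $1,\dots,p$ with respect to $|\cdot|_k$ are bounded by $C$, uniformly in $k$.*

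*Proof.* Suppose that $y\mapsto O_{k-1}(y^-)$ has derivatives bounded by $1$. By (1.1) and the chain rule, those of $O_k$ are bounded by a constant $A_0$ that depends only on $p$ and $c_0$. If $\lambda\ge A_0$, the map $y\mapsto O_k(y^-)$ on $E^{k+1}$ again has derivatives bounded by $1$. Induction finishes the proof. ∎

At $v=v'=0$, the partial derivatives of $\operatorname{pr}\sigma(\sigma(o,v),v')$ in $v$ and in $v'$ are isometries. We fix $\epsilon_0$ so small that

$$\text{their singular values lie in }[\tfrac12,2]\text{ whenever }|v|,|v'|\le3\epsilon_0. \tag{B.1}$$

**Lemma B.3 (Amplitudes).** *We have $a_s=1$ for $\alpha_s\le2$. For $\alpha_s\ge-1$, put $A_s=2+\alpha_s$. Then*

$$A_s^{1/2}/C\le a_s\le\max(1,\alpha_s),\qquad |\partial_t^la_s|\le Ca_sA_s^{-l},\qquad \sum_{s:\ \alpha_s\ge-1}(a_s/A_s)^2\le C\Lambda^2 .$$

*Moreover, $a_s\ge2^j/C$ whenever $\tilde\pi_{j,s}\ne0$.*

*Proof.* The first two estimates follow from the formula for $a_s$. For the third, note that $(a_s/A_s)^2\le Cq_s/(q_s+A_s)$. The indices with $q_s=2^j$ are $2^j$-separated, so they contribute at most $C\Lambda$. There are at most $C\Lambda$ values of $j$. Finally, if $\tilde\pi_{j,s}\ne0$, then $q_s\ge2^j$ and $A_s$ is comparable to $2^j$. ∎

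### B.2 Derivative bounds

**Proposition B.4.** *Part (a) of Theorem 3.1 holds.*

*Proof for $\Phi$.* Suppose $\tilde\pi_{j,s}\neq0$ and $|z_s|\le2$. By Lemma B.3, all derivatives of $z_s$ with respect to $x$ are $O(2^{-j})$. Each level involves $O(1)$ blocks. Therefore the derivatives of $B_j$, of $\Gamma_j$ and of the level-$j$ weights in (3) are $O(2^{-j})$. Those of $\tau$ are $O(\Lambda)$.

Fix $x$ and let $\ell=\lfloor\tau(x)\rfloor-4$. Near $x$, formula (4) uses only $y_1,\dots,y_\ell$. We bound their derivatives in the norm $|\cdot|_\ell$, assuming $\ell\ge1$.

Call $(j,s)$ *active* if $x$ lies in the support of its weight in (3). Then $B_j\le\frac34$, and $B_i\ge\frac12$ for all $i<j$. Hence $\tau\le t-3(2^j-1)$. It follows that every block $s'$ in the support of $\pi_{i,s'}$ at a level $i\le j$ satisfies

$$s'\ge t-1-3\cdot2^j\ge\tau-4\ge\ell .$$

Take two active pairs, and join them through one such block at each intermediate level. At the lower of the two levels we have $B_j<1$. So consecutive blocks in this chain have $\operatorname{bad}<1$, and their histories are within distance $1$ in $|\cdot|_\ell$. Any two active histories are thus within distance $C\Lambda$.

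For $s\ge\ell$, the map $\operatorname{cut}$ has bounded derivatives from $|\cdot|_s$ to $|\cdot|_\ell$. Subtract one active term $\operatorname{cut}(c_s)$ from every term in (3), and use that the weights sum to one. This shows that the derivatives of $(y_1,\dots,y_\ell)$ are $O(\Lambda)$.

Near $x$, the steps with $k\le\ell-4$ equal $\epsilon_0y_k$, and Lemma B.2 applies to them. At most 13 further steps are nonzero, and each has bounded derivatives in $(\tau,u_k,y_k)$. The chain rule and (A.1) give the claim.

*Proof for $h$.* First treat $t$ as an independent variable. Each summand of $h_1$ depends only on $t$ and on the *spatial* variables $(\psi_{s-1},\psi_s,u_s)$. Consider a derivative of the sum, and the sequence of bounds on the same derivative of the summands. With at least two spatial slots, the derivative is bounded by $C$ times the maximum of that sequence. With one spatial slot it is bounded by $C$ times the $\ell_2$ norm, and with none by the sum.

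Where $I_s$ is not locally constant, $|z_{s-1}|$, $|z_s|$ and $|u_s-c_s^+|/a_s$ are bounded. By Lemma B.3, a derivative of $\omega(\alpha_s)I_s$ of order $i$ in $t$ and order $l$ in space is $O(A_s^{1-i-l/2})$. For $i+l\ge2$, the total is $O(\Lambda)$.

The spatial derivatives of $H_s$ are bounded. Derivatives involving $t$ vanish for $\alpha_s<-1$. Otherwise they are $O(a_s/A_s)$, and those of order at least two in $t$ alone are $O((a_s/A_s)^2)$. The total is $O(\Lambda^2)$.

The derivatives of $h_2$ of order at least two are $O(1)$, because only $O(1)$ of its terms depend on $t$ near any point.

It remains to substitute $t=t(x_0)$. This is harmless, because $|\partial_th_1|\le Cr$, $|\partial_t h_2|\le C$ and $|t^{(l)}|\le Cr^{1-l}$. With $M_1=C\Lambda^2$ we obtain the bound $C\Lambda^4$. ∎

### B.3 Essential propositions

In this subsection the variables are $(t,u,\psi)$. Put

$$m=\lfloor t\rfloor,\qquad S=\sum_{s=1}^n\nu(\alpha_s)I_s .$$

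Instructions about indices below $1$ are void.

We first compare the two kinds of residual. Let $0\le\alpha_s\le2$ and $|e_{s-1}|\le\delta_0/2$. Then $g_s=z_s-\kappa_s(c_{s-1},u_s)$. If $z_s$ is in its tube, the squared distance from $c_s$ to $(c_{s-1},u_s)$ is $\lambda^2|c_{s-1}-c_s^-|^2_{s-1}+|u_s-c_s^+|^2$. Lemma B.1 therefore gives

$$|g_s|^2\le C\big(\rho_s^2-|e_{s-1}|^2\big),\qquad I_s\le C\big(|e_{s-1}|^2+\min(1,|g_s|^2)\big). \tag{B.2}$$

If $\rho_s>2\delta_1$, then $I_s\ge\delta_1^2$. So for $0\le\alpha_s\le2$, without any condition on $e_{s-1}$,

$$\min(1,|g_s|^2)\le CI_s. \tag{B.3}$$

We also use two facts about $H_s$. For $\alpha_s\le1$, it equals $\langle g_s\rangle-1$. For $\alpha_s\ge2$, it vanishes near every point at which $z_s$ is in its tube.

**Proposition B.5 (Clock direction).** *Define a direction $V$ by $\dot t=1$ and*

- *$\dot\psi_s=(\partial_ta_s)z_s$ if $\alpha_s>2$ and $|z_s|\le2$,*
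- *$\dot u_s=(\partial_ta_s/a_s)(u_s-c_s^+)$ if $\alpha_s>2$ and $\rho_s\le2\delta_1$,*
- *$\dot\psi_{m+1}=\nu'(\alpha_{m+1}+1)P_{m+1}$,*

*with all other components zero. For small $\eta$,*

$$|V|\le C\Lambda,\qquad S/2\le\mathrm Dh_1[V]\le2S .$$

*Proof.* The norm bound follows from Lemma B.3.

Let $\alpha_s>0$. If $\rho_s>2\delta_1$, then $I_s$ is locally constant. Otherwise $z_{s-1}$, $z_s$ and $(u_s-c_s^+)/a_s$ all have derivative zero along $V$. In both cases $\dot I_s=0$. Hence $\sum_s\omega(\alpha_s)I_s$ has derivative exactly $S$.

For $\alpha_s\le2$, we claim that $\dot g_s=0$. If $\alpha_s<-1$, then $g_s=\psi_s$, which does not move. Otherwise $u_s$ does not move, and either $\dot z_{s-1}=0$ or $P_s$ vanishes locally. So $\dot P_s=0$, and the choice of $\dot\psi_{m+1}$ cancels the derivative of $\nu(\alpha_s+1)$.

We now bound $\dot H_s$.

- For $\alpha_s<1$, we get $\dot H_s=0$.
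- For $1\le\alpha_s\le2$, only $b_s$ varies. Then $|\dot H_s|\le C\min(1,|g_s|^2)\le CI_s$ by (B.3).
- For $\alpha_s>2$, we have $\dot H_s=0$ unless $z_s$ is outside its tube. In that case $|\dot H_s|\le C$ and $I_s\ge\delta_1^2$.

Thus $\sum_s|\dot H_s|\le CS$. Choose $\eta\le1/(2C)$. ∎

**Proposition B.6 (Repair direction).** *Suppose $S\le\delta^2$, where $\delta<\delta_1$. For small $\eta$, there is a direction $W$ with $\dot t=0$, $|W|\le C$ and*

$$\mathrm Dh_1[W]\le-S/C .$$

*It moves only controls of age at least $1$. Its components on the controls and blocks of age at least $1$ have norm at most $C\delta$. The constants do not depend on $\delta$.*

*Proof.* The indices $s\le m-1$ have $\alpha_s\ge1$. For them $I_s=\rho_s^2$, and $\sum_{s\le m-1}\rho_s^2\le\delta^2$.

*Old blocks.* Put $\dot c_{m-1}=0$. For $s=m-1,m-2,\dots,1$, put

$$\dot c_{s-1}=\dot c_s^--\frac{c_{s-1}-c_s^-}{\alpha_s},\qquad \dot u_s=\dot c_s^+-\frac{u_s-c_s^+}{\alpha_s}.$$

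Choose $\dot z_s$ by Lemma B.1 with $\mu=1/\alpha_s$. Each of the four terms of $\rho_s^2$ then decays at relative rate at least $2/(\alpha_s+1)\ge1/\alpha_s$. Since $\omega(\alpha_s)\ge\alpha_s/2$,

$$\omega(\alpha_s)\dot I_s\le-\rho_s^2/2\qquad(s\le m-1).$$

To bound the size, let $Y_s=\alpha_s|\dot c_s|_s$. Because $\lambda\ge4$, we have $Y_{s-1}\le Y_s/2+2\rho_s$. Hence $\sum Y_s^2\le C\delta^2$. Because $a_s\le\alpha_s$, we have $|\dot\psi_s|+|\dot u_s|\le C(Y_s+\rho_s)$. This gives the bound $C\delta$.

The terms $H_s$ with $s\le m-2$ vanish locally. The variations of $z_{m-1}$, $z_{m-2}$ and $u_{m-1}$ are $O(\rho_{m-1})$. With (B.2), this gives $|\dot H_{m-1}|\le C\rho_{m-1}^2$.

*Block $m$.* Put $\dot\psi_m=-g_m/\langle g_m\rangle$. Neither $c_{m-1}$ nor $u_m$ moves, so $\dot P_m=0$. Therefore

$$\dot H_m=-|g_m|^2/\langle g_m\rangle^2\le-\tfrac12\min(1,|g_m|^2).$$

We claim that $\dot I_m\le0$. This is clear if $\rho_m>2\delta_1$. Otherwise write $\rho_m^2=|e_{m-1}|^2+|\Xi(z_m)|^2$, where $\Xi$ collects the other three residuals. The first term does not increase.

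The map $\Xi$ vanishes at $P_m=z_m-g_m$. By (B.2), $|g_m|\le C|\Xi(z_m)|\le C\delta_1$. Taylor's formula gives $\mathrm D\Xi(z_m)[-g_m]=-\Xi(z_m)+O(|g_m|^2)$. For small $\delta_1$, the second term therefore does not increase either.

*Block $m+1$.* Put $\dot\psi_{m+1}=\nu(\alpha_{m+1}+1)\dot P_{m+1}$. This has bounded norm and keeps $g_{m+1}$ fixed. No later term is affected.

Adding the estimates gives

$$\mathrm Dh_1[W]\le-\Big(\frac12-C\eta\Big)\sum_{s\le m-1}\rho_s^2-\frac\eta2\min(1,|g_m|^2).$$

By (B.2) applied to $I_m$, the right side is at most $-S/C$ for small fixed $\eta$. ∎

### B.4 Main proof of Theorem 3.1

Clearly $h\ge0$. At $x=0$, every term of (2) and every step in (4) vanishes, so $h(0)=0$ and $\Phi(0)=w_0$. The dimension bound follows from Lemma B.1, and part (a) is Proposition B.4.

We prove (b) and (c) at every point where

$$x_0\le r\qquad\text{or}\qquad S>\delta^2. \tag{B.4}$$

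For (b), it suffices to find a direction $Z$ with $|Z|\le C\Lambda$ and

$$\mathcal L(Z):=\langle\xi,\mathrm D\Phi[Z]\rangle+\mathrm Dh[Z]\le-\|\xi\|/C .$$

The function $h_2$ involves only controls of age below $-1$, and $h_1$ involves none of those. In particular, $\mathrm Dh_2[W]=0$ and $\mathrm Dh_2[V]=\partial_th_2\in[-C,0]$.

**Case 1: $S>\delta^2$.** By Propositions B.4 and B.5, the derivative of $M_1h_1+M_2h_2$ along $V$, plus $\langle\xi,\mathrm D\Phi[V]\rangle$, is at least

$$M_1\delta^2/2-CM_2-C\Lambda^2 .$$

This is at least $1$ for $M_1=C\Lambda^2$ with $C$ large. Let $Z$ have $\dot x_0=-1$, and let its other components be those of $-t'(x_0)V$. Then

$$\mathcal L(Z)\le-t'(x_0)-\nu(x_0-r)\le-1,$$

because at least one of $t'(x_0)$ and $\nu(x_0-r)$ equals $1$.

**Preparation for the remaining cases.** Now $S\le\delta^2$ and $t=x_0\le r$. Choose $K$ so that $Z_0=V+KW$ satisfies $\mathrm Dh_1[Z_0]\le0$. By Propositions B.5 and B.6, $K$ does not depend on $\delta$.

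All blocks that enter (3) have age above $1$. For two such blocks $s\ge s'$, we have $|e_s|,|e_{s'}|\le\delta$ and

$$|c_s-c_{s'}|_{s'}\le\sum_{i=s'+1}^s\lambda^{-(i-1-s')}\rho_i\le2\delta .$$

For $6\delta^2<\delta_1^2$, every $B_j$ therefore vanishes near $x$. So near $x$,

$$\tau=t,\qquad y=\sum_s\pi_{0,s}\operatorname{cut}(c_s).$$

The histories in this sum agree up to $O(\delta)$ in $|\cdot|_{m-4}$. They are fixed by $V$ and moved by $O(\delta)$ under $KW$. Hence $|\dot y|_{m-4}\le C\delta$ along $Z_0$. For $5\le\alpha_k\le7$, we also have $|y_k-\operatorname{cut}(u_k)|\le C\delta$ and $|\dot u_k|\le C\delta$.

Call $k$ *new* if $1\le k\le n$ and $-4<\alpha_k<-2$. There are at most two new indices, and all later steps vanish. For new $k$, put

$$\chi_k=\chi(\alpha_k+4),\qquad \chi_k'=\chi'(\alpha_k+4),\qquad \xi_k=(\partial\Phi/\partial v_k)^*\xi .$$

By (B.1), $\|\xi\|/2\le|\xi_k|\le2\|\xi\|$. From (4), Lemma B.2 and the estimates above,

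$$\mathcal L(Z_0)\le\epsilon_0\sum_{k\text{ new}}\chi_k'\langle\xi_k,\operatorname{cut}(u_k)\rangle+C\delta\|\xi\|+M_2\,\partial_th_2. \tag{B.5}$$

**Case 2: $t<-2$, or $|u_k|\ge2$ for some new $k$.** Then $\partial_th_2\le-1/C$. For large $M_2$, (B.5) gives $\mathcal L(Z_0)\le-1$.

**Case 3: $t\ge-2$, and $|u_k|<2$ for all new $k$.** Now $\sum_{k\text{ new}}\chi_k'=1$ and $\operatorname{cut}(u_k)=u_k$. We may assume $\xi\neq0$. Put

$$\Delta_k=\langle\xi_k,u_k\rangle+|\xi_k|\le3|\xi_k| .$$

Define $U$ by $\dot u_k=-A(u_k+\xi_k/|\xi_k|)$ for the new $k$ with $\Delta_k>0$, and zero elsewhere. This moves $u_k$ toward a point of the unit ball, so $\mathrm Dh_2[U]\le0$. Also $\mathrm Dh_1[U]=0$. Hence

$$\mathcal L(Z_0+U)\le\epsilon_0\sum_{k\text{ new}}\Big(-\chi_k'|\xi_k|+(\chi_k'-A\chi_k)\max(\Delta_k,0)\Big)+C\delta\|\xi\|.$$

Since $\chi\ge0$ has bounded second derivative, $\chi'^2\le C\chi$. Therefore $\chi'-A\chi\le C/A$. Choosing $A$ large and then $\delta$ small gives

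$$\mathcal L(Z_0+U)\le-\epsilon_0\|\xi\|/4 .$$

This proves (b). The statement about $F$ follows by taking $\xi=\operatorname{grad}f/G$.

**Proof of (c).** In Cases 1 and 2 we have $\|\nabla F\|\ge G/(C\Lambda)$. With a larger constant in the hypothesis of (c), we are therefore in Case 3.

Let $k$ be the new index with $-3\le\alpha_k<-2$. Then $\chi_k\ge\frac12$ and $\vartheta(\alpha_k)\ge1/C$. As a function of $u_k$ alone,

$$F=f\circ\Phi+GM_2\vartheta(\alpha_k)\,\nu(|u_k|-1)+\text{const}.$$

By (b), $\|\operatorname{grad}f\|\le C\Lambda\epsilon$. Since $\|\partial F/\partial u_k\|\le\epsilon$, it follows that $\nu'(|u_k|-1)\le C\Lambda\epsilon/G$. As $\nu'\ge0$ has bounded second derivative, $|\nu''|\le C\sqrt{\nu'}$. So the Hessian of the penalty term in $u_k$ has norm at most $C\sqrt{\Lambda G\epsilon}$.

Let $\zeta\in T_{\Phi(x)}\mathcal M$ be a unit vector. By (B.1), there is $\dot u_k$ with $|\dot u_k|\le C$ and $\mathrm D\Phi[\dot u_k]=\zeta$. The second derivative of $\Phi$ in $u_k$ is bounded, so

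$$-C\gamma\le\mathrm D^2F[\dot u_k,\dot u_k]\le\operatorname{Hess}f[\zeta,\zeta]+C\Lambda\epsilon+C\sqrt{\Lambda G\epsilon}.$$

Since $\Lambda\epsilon\le G$, this proves (c). ∎

## C Proof of the transfer theorem (Theorem 3.2)

Replace each $X_s$ by the orthogonal sum of $n^3$ copies of itself. Place $\kappa_s(Q_s)$ in one copy, whose *label* is drawn uniformly and independently for each $s$. By Lemma B.1, Appendix B applies to every choice of labels. Codes in different copies are at distance $\sqrt2$. Hence a given vector lies in the tube for at most one label.

Suppose that at $x$ all blocks $s\ge i$ are outside their tubes. Near $x$, we then have $P_s=0$ for $s>i$. The terms $I_s$ with $s\ge i$ and the terms $\operatorname{bad}$ involving these blocks are constant, and these blocks have weight zero in (3). So the germs of $\Phi$ and $h$ at $x$ depend only on the first $i$ labels.

Consider a modified run in which the $i$-th query is answered as if the tubes of all blocks $s\ge i$ were empty. Count the output as point number $T+1$. In this run, the $i$-th point is independent of the labels with $s\ge i$. Each such block therefore lies in its tube with probability at most $n^{-3}$.

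By a union bound, none of these events occurs with probability at least $1-(T+1)n^{-2}\ge1-1/T$. In that case, the modified run coincides with the true run. Block $T+1=r-1$ of the output is then outside its tube.

If the output has $x_0>r$, then $\alpha_{r-1}>1$, and so $S\ge\delta_1^2>\delta^2$. The output thus satisfies (B.4) in every case, and Section B.4 gives (b) and (c). ∎

## D Proof of the lower bound (Theorem 3.3)

We use Bourgain's theorem [18]: every embedding of the complete binary tree of depth $k$ into a Euclidean space has distortion at least $c\sqrt{\log k}$.

The SPD manifold is a homogeneous Hadamard manifold, and it contains a totally geodesic hyperbolic plane of fixed curvature. The infinite binary tree embeds bi-Lipschitzly in that plane. So there are points $w_v\in\mathcal M$, indexed by the vertices of the tree, with root $\Phi(0)$ and

$$\operatorname{dist}_{\rm tree}(v,v')/L\le\operatorname{dist}(w_v,w_{v'})\le L\operatorname{dist}_{\rm tree}(v,v')$$

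for an absolute constant $L$.

Let $k=\lfloor ar/(4L)\rfloor$ and $\mu_i=2^{i-k}$. For each vertex $v$ of depth $i\le k$, we construct $x_v$ with

$$\Phi(x_v)=w_v,\qquad h(x_v)\le2L\mu_i,\qquad |x_v-x_{\operatorname{parent}(v)}|\le4L/a .$$

The root is lifted to $0$. Given the lift $x'$ of the parent of $v$, let $x_v$ minimize the coercive function

$$\mu_i\operatorname{dist}(\Phi(x),w_v)+h(x)+\frac{a\mu_i}2|x-x'|.$$

Its value at $x'$ is at most $L\mu_i+2L\mu_{i-1}=2L\mu_i$. This gives both inequalities, and hence $|x_v|\le4Lk/a\le r$.

Suppose that $\Phi(x_v)\ne w_v$. Then the distance to $w_v$ is smooth at $\Phi(x_v)$. Let $\xi$ be $\mu_i$ times its gradient, so that $\|\xi\|=\mu_i\le1$. Optimality gives $\|\mathrm D\Phi^*\xi+\nabla h\|\le a\mu_i/2$, which contradicts the hypothesis. Hence $\Phi(x_v)=w_v$.

Summing along paths in the tree, and using that $\Phi$ is $A$-Lipschitz on the ball, we obtain

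$$\frac{\operatorname{dist}_{\rm tree}(v,v')}{LA}\le|x_v-x_{v'}|\le\frac{4L}a\operatorname{dist}_{\rm tree}(v,v').$$

Bourgain's theorem gives $4L^2A/a\ge c\sqrt{\log k}$, which proves the theorem. ∎
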